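# A Note on Sharp Posterior Convergence Rates for Poisson Regression under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Summary

We determine, up to universal constants, the best bound on the empirical $L_1$ error of the posterior that prior mass alone can guarantee in nonparametric Poisson regression. The bound is explicit for every sample size and every true mean function, which may vanish or be unbounded. No sieve, entropy bound, smoothness or tempering is used. The responses need not be Poisson or independent: it is enough that their conditional generating functions lie below those of the Poisson laws with the same means. This condition is also necessary. For every count distribution with finite mean that violates it, some prior of full support has an inconsistent posterior. The main step is an inequality for mixtures of Poisson likelihood ratios that holds uniformly over all admissible response laws.

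*Key words:* Bayesian; misspecification; nonparametric Poisson regression; posterior convergence rate; sub-Poisson distribution.

## 1 Introduction

Building on Ghosal & Roy (2006) and Choi & Schervish (2007), Pillai, Wolpert & Clyde (2007, Theorem 2.1) gave a consistency theorem for Poisson regression. It concerns Hölder mean functions bounded away from zero and priors that charge every uniform ball. It provides no rate, and it controls the posterior only on a sieve unless the prior also has exponentially small tails. Later results include those of Ghosal & van der Vaart (2007), Shen & Ghosal (2015) for series priors, Chatterjee & Bhattacharya (2020) under misspecification, and Ji & Peng (2026), who obtain near-minimax empirical $L_1$ rates for tree priors. All of them restrict the prior away from the truth.

Such restrictions can be avoided by raising the likelihood to a power below one (Walker & Hjort, 2001; Zhang, 2006; Bhattacharya et al., 2019). Grünwald & Mehta (2020) and de Heide et al. (2020) extend this to misspecified models under the *central condition*, with a power strictly below the critical one. For Poisson data the critical power is one, so the ordinary posterior is excluded. Bariletto & Walker (2026) remove prior tail conditions for the ordinary posterior in Gaussian mixture density estimation.

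This note treats the ordinary Poisson posterior under an arbitrary prior. We find its worst-case rate at each mean function, and the exact class of response distributions for which the bound holds. The rate is generally slower than those available for specially constructed priors, and our lower bound shows that this is unavoidable.

Several ideas come from earlier work. Square roots of integrated likelihood ratios were used in a martingale argument by Walker (2004). The exponent $2/3$ in our rate, the division into large and small means, and the random signs in our lower bound come from identity testing (Valiant & Valiant, 2017; Chhor & Carpentier, 2022). The preprint *Tilt and Hide* (2026) treats that testing problem at every confidence level. Those tests assume a specified sampling model, whereas our upper bound must hold over a class of misspecified laws. Our inconsistent prior uses the mechanism of Grünwald & Langford (2007), in which a mixture predicts better than any single member of the model; see also Barron et al. (1999).

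## 2 Main Result

Let $\mathcal X$ be a measurable space with measurable singletons. Let $\Pi$ be a prior on a set $\Theta$ of functions $\theta:\mathcal X\to[0,\infty)$, with $(\theta,x)\mapsto\theta(x)$ measurable. Given predictors $X_i$ and responses $Y_i\in\mathbb Z_+$, the Poisson posterior is
$$
\Pi_n(d\theta)\propto\prod_{i=1}^n e^{-\theta(X_i)}\theta(X_i)^{Y_i}\,\Pi(d\theta),
$$
with $0^0\equiv1$. Call a count variable $Y$ *sub-Poisson* with mean $\mu$ if
$$
\mathbb E\,s^Y\le e^{\mu(s-1)}\qquad\text{for all }s\ge0. \tag{1}
$$
Expansion at $s=1$ gives $\mathbb EY=\mu$ and $\mathbb EY(Y-1)\le\mu^2$. Poisson, Bernoulli and binomial variables satisfy (1), as do their independent sums. Condition (1) is the central condition at power one for the Poisson likelihood. The name is used for related tail conditions by Ahle (2022) and Leskelä & Välimaa (2025).

Fix a measurable $\theta_0:\mathcal X\to[0,\infty)$ and write $\mu_i\equiv\theta_0(X_i)$. Our assumption on the data is the following.

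**(S)** For some filtration $\{\mathcal F_i\}$, $X_i$ is $\mathcal F_{i-1}$-measurable, $Y_i$ is $\mathcal F_i$-measurable, and the law of $Y_i$ given $\mathcal F_{i-1}$ is almost surely sub-Poisson with mean $\mu_i$.

With $Q_n$ the empirical distribution of the predictors, the loss is
$$
L_n(\theta)\equiv\sum_{i=1}^n|\theta(X_i)-\mu_i|=n\int|\theta-\theta_0|\,dQ_n .
$$
The Kullback-Leibler divergence between Poisson laws is $\mathrm{kl}(a,b)\equiv a\log(a/b)-a+b$. It satisfies
$$
(\sqrt a-\sqrt b)^2\le \mathrm{kl}(a,b)\le (a-b)^2/b. \tag{2}
$$
We measure the prior mass near $\theta_0$ by
$$
K_n(\Pi)\equiv-\log\int e^{-\Delta_n(\theta)}\,\Pi(d\theta),\qquad \Delta_n(\theta)\equiv\sum_{i=1}^n\mathrm{kl}\big(\mu_i,\theta(X_i)\big).
$$
The usual condition $\Pi(\Delta_n\le n\epsilon_n^2)\ge e^{-n\epsilon_n^2}$ implies $K_n(\Pi)\le2n\epsilon_n^2$. Finally, for $\boldsymbol\mu=(\mu_1,\dots,\mu_n)$ and $K>0$, set
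$$
\rho(\boldsymbol\mu,K)\equiv K+\sqrt{K\|\boldsymbol\mu\|_1}+\min_{S\subset\{1,\dots,n\}}\Big\{\sum_{i\notin S}\mu_i+K^{1/4}\Big(\sum_{i\in S}\mu_i^{2/3}\Big)^{3/4}\Big\}. \tag{3}
$$

**Theorem 2.1.** *Let the predictors be nonrandom.*

*(a) There is a universal constant $C$ such that, under (S), for every $n$, every prior $\Pi$ and every positive $K\ge K_n(\Pi)$,*
$$
\mathbb E\int L_n\,d\Pi_n\le C\rho(\boldsymbol\mu,K).
$$

*(b) Let the $X_i$ be distinct and the $Y_i\sim\mathsf{Po}(\mu_i)$ independent. For each $\eta\in(0,1)$ there is $c_\eta>0$, depending only on $\eta$, such that for every $n$, $\theta_0$ and $K\ge1$ some finitely supported prior with $K_n(\Pi)\le K$ satisfies*
$$
\mathbb P\Big\{\Pi_n\big(L_n\ge c_\eta\,\rho(\boldsymbol\mu,K)\big)\ge1-e^{-K/2}\Big\}\ge1-\eta .
$$
*Consequently, with universal constants,*
$$
\sup_{\Pi:\,K_n(\Pi)\le K}\ \mathbb E\int L_n\,d\Pi_n\asymp\rho(\boldsymbol\mu,K).
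$$

*(c) Let $X_1,X_2,\dots$ be distinct points of a compact set $\mathcal X\subset\mathbb R^d$. Let the $Y_i$ be i.i.d. counts with mean $\mu\in(0,\infty)$ that violate (1), and let $\theta_0\equiv\mu$. For every $\alpha>0$ and all small $\gamma>0$, there are $\epsilon>0$ and a prior on the Hölder class*
$$
\Theta_\gamma\equiv\{\theta\in C^\alpha(\mathcal X):\theta\ge\gamma\},
$$
*charging every uniform ball of $\Theta_\gamma$, such that $\Pi_n(L_n>n\epsilon)\to1$ almost surely.*

*Proof.* Below, $c$ and $C$ are positive constants whose values may change. For a given true mean $\mu$, write
$$
R_\lambda(y)\equiv(\lambda/\mu)^y e^{\mu-\lambda}.
$$
If $\mu=0$, then $Y=0$ and we take $R_\lambda\equiv e^{-\lambda}$. Condition (1) gives $\mathbb ER_\lambda(Y)\le1$ for all $\lambda\ge0$, and is equivalent to this when $\mu>0$.

Let $\Lambda_n(\theta)$ be the product of the ratios $R_{\theta(X_i)}(Y_i)$, the $i$th taken with $\mu=\mu_i$. For $0<t\le1/4$ set
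$$
D_n\equiv\int\Lambda_n\,d\Pi,\qquad N_n\equiv\int e^{tL_n}\Lambda_n\,d\Pi .
$$
Both are finite, since $e^{t|\lambda-\mu|}R_\lambda(y)$ is bounded in $\lambda$. By Jensen's inequality,
$$
t\int L_n\,d\Pi_n\le\log N_n-\log D_n. \tag{4}
$$
Sections 2.1 and 2.2 bound these two terms and prove (a). Sections 2.3 and 2.4 prove (b) and (c).

### 2.1 Prior mass

Let $\nu$ be the probability measure $e^{K_n(\Pi)-\Delta_n}\Pi$. Wherever $\Delta_n(\theta)<\infty$,
$$
\log\Lambda_n(\theta)+\Delta_n(\theta)=\sum_{i:\mu_i>0}(Y_i-\mu_i)\log\frac{\theta(X_i)}{\mu_i}.
$$
The logarithms on the right are $\nu$-integrable, because $\mu|\log(\lambda/\mu)|\le\mathrm{kl}(\mu,\lambda)+\mu$ and $\int\Delta_n\,d\nu<\infty$. Jensen's inequality gives
$$
\log D_n\ge-K_n(\Pi)+\sum_{i:\mu_i>0}(Y_i-\mu_i)\int\log\frac{\theta(X_i)}{\mu_i}\,\nu(d\theta).
$$
Hence $D_n>0$ almost surely, and
$$
-\mathbb E\log D_n\le K. \tag{5}
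$$

### 2.2 Existence of a supermartingale

The first lemma shows that a mixture pays for spreading its mass away from $\mu$. This is so even when each of its components has $\mathbb ER_\lambda(Y)=1$.

**Lemma 2.2.** *There is a universal $c>0$ such that, for every sub-Poisson $Y$ with mean $\mu>0$ and every probability measure $G$ on $[0,\infty)$,*
$$
\mathbb E\Big(\int R_\lambda(Y)\,G(d\lambda)\Big)^{1/2}\le1-cV^2,\qquad V\equiv\int\Big(\frac{(\mu-\lambda)_+^2}{\mu}\wedge1\Big)G(d\lambda).
$$

The second lemma converts this into a bound involving the loss. Put
$$
\omega_t(\mu)\equiv t^2\mu+\big(t\mu\wedge t^{4/3}\mu^{2/3}\big).
$$

**Lemma 2.3.** *There is a universal $C_0$ such that, for every sub-Poisson $Y$ with mean $\mu\ge0$, every probability measure $G$ on $[0,\infty)$ and $0<t\le1/4$,*
$$
\mathbb E\Big(\int e^{t|\lambda-\mu|}R_\lambda(Y)\,G(d\lambda)\Big)^{1/2}\le e^{C_0\omega_t(\mu)} .
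$$

Both lemmas are proved in the Appendix.

On the event $N_{n-1}>0$, let $G$ be the law of $\theta(X_n)$ under $e^{tL_{n-1}}\Lambda_{n-1}\Pi/N_{n-1}$. This law is $\mathcal F_{n-1}$-measurable, and
$$
N_n=N_{n-1}\int e^{t|\lambda-\mu_n|}R_\lambda(Y_n)\,G(d\lambda).
$$
If $N_{n-1}=0$, then $N_n=0$. Lemma 2.3, applied conditionally, therefore shows that
$$
M_n\equiv N_n^{1/2}\exp\Big(-C_0\sum_{i=1}^n\omega_t(\mu_i)\Big) \tag{6}
$$
is a nonnegative supermartingale with $M_0=1$. This step uses only (S), and so allows random predictors.

For nonrandom predictors we obtain $\mathbb E\log N_n\le2\log\mathbb EN_n^{1/2}\le2C_0\sum_i\omega_t(\mu_i)$. Take $S$ attaining the minimum in (3) and put $A\equiv\sum_{i\in S}\mu_i^{2/3}$. By (4) and (5),
$$
\mathbb E\int L_n\,d\Pi_n\le\frac Kt+2C_0\Big(t\|\boldsymbol\mu\|_1+\sum_{i\notin S}\mu_i+t^{1/3}A\Big).
$$
The choice $t=\min\{1/4,\ (K/\|\boldsymbol\mu\|_1)^{1/2},\ (K/A)^{3/4}\}$ proves (a).

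### 2.3 Sharpness of the rate

We need one more estimate, also proved in the Appendix.

**Lemma 2.4.** *There is a universal $C_1$ such that, for $\mu>0$ and $0\le r\le\mu/2$,*
$$
\mathrm{KL}\Big(\mathsf{Po}(\mu)\,\Big\|\,\tfrac12\mathsf{Po}(\mu-r)+\tfrac12\mathsf{Po}(\mu+r)\Big)\le C_1r^4/\mu^2 .
$$

Choose $\kappa>0$ with $2\kappa+\sqrt{2\kappa}\le\eta$. For each of the three terms of (3) we construct a finitely supported prior $\Pi'$ under which $L_n$ is at least a multiple of that term, while $Z\equiv\int\Lambda_n\,d\Pi'$ satisfies
$$
-\mathbb E\log Z\le\kappa K. \tag{7}
$$
Since the predictors are distinct, it suffices to specify the values $\lambda_i=\theta(X_i)$.

1. Take $\lambda_1=\mu_1+\kappa K$ and $\lambda_i=\mu_i$ for $i>1$. Then (7) holds and $L_n=\kappa K$.

2. If $\boldsymbol\mu\ne0$, take $\lambda_i=(1+a)\mu_i$ with $a^2=2\kappa K/\|\boldsymbol\mu\|_1$. Then (7) follows from $a-\log(1+a)\le a^2/2$, and $L_n=(2\kappa K\|\boldsymbol\mu\|_1)^{1/2}$.

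3. If $\sum\mu_i^2\le K$, put $w_i\equiv\mu_i$. Otherwise choose $s>0$ with $\sum(\mu_i^2\wedge s^{4/3}\mu_i^{2/3})=K$, and put $w_i\equiv\mu_i\wedge s^{1/3}\mu_i^{2/3}$. Take $\lambda_i=\mu_i\pm bw_i$ with independent fair signs, where $b\equiv\frac12\wedge(\kappa/C_1)^{1/4}$. Since $\sum_{\mu_i>0}w_i^4/\mu_i^2\le K$, Lemma 2.4 gives (7). Here $L_n=bT$ with $T\equiv\sum w_i$.

To compare $T$ with the last term of (3), take $S=\emptyset$ if $\sum\mu_i^2\le K$. Otherwise take $S=\{i:\mu_i>s\}$ and $A\equiv\sum_{i\in S}\mu_i^{2/3}$. Then
$$
T=\sum_{i\notin S}\mu_i+s^{1/3}A,\qquad K\le sT,\qquad A\le s^{-1/3}T,
$$
so $K^{1/4}A^{3/4}\le T$. In either case the last term of (3) is at most $2T$. Thus one of the three priors $\Pi'$ is carried by $\{L_n\ge c_\eta\rho\}$.

For that prior, set $\Pi\equiv e^{-K}\delta_{\theta_0}+(1-e^{-K})\Pi'$, so that $K_n(\Pi)\le K$. Pinsker's inequality and (7) give $\mathbb E(\log Z)_+\le\mathbb E(Z-1)_+\le\sqrt{\kappa K/2}$. By Markov's inequality,
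$$
\mathbb P(\log Z<-K/2)\le\frac{\kappa K+\sqrt{\kappa K/2}}{K/2}\le\eta .
$$
Outside this event the posterior weight of the component $\delta_{\theta_0}$ is at most $\{1+(e^K-1)e^{-K/2}\}^{-1}\le e^{-K/2}$. This proves (b).

### 2.4 Necessity of the sub-Poisson condition

If (1) fails, then $\mathbb ER_\lambda(Y_1)\in(1,\infty]$ for some $\lambda>0$, because failure at $s=0$ implies failure for small $s>0$. As $p\downarrow0$, $p^{-1}\log\{1+p(R_\lambda-1)\}$ increases to $R_\lambda-1$. By monotone convergence we may fix $p\in(0,1)$ with
$$
3a\equiv\mathbb E\log\{1-p+pR_\lambda(Y_1)\}\in(0,\infty).
$$

Let $\gamma\le\mu\wedge\lambda$. For each $m$, choose smooth functions $\phi_{m1},\dots,\phi_{mm}:\mathbb R^d\to[0,1]$ with disjoint compact supports and $\phi_{mi}(X_i)=1$. Let $\Pi^{(m)}$ be the law of
$$
\mu+(\lambda-\mu)\sum_{i\le m}\zeta_i\phi_{mi},
$$
where the $\zeta_i$ are independent Bernoulli$(p)$ variables.

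To obtain full support, let $\{f_j\}$ be dense in $\Theta_\gamma$ for the uniform norm. For each $j$,
$$
\log\Lambda_n(f_j)\le\sum_{i\le n}(Y_i-\mu)\log\{f_j(X_i)/\mu\}=o(n)\quad\text{a.s.},
$$
by the strong law for integrable i.i.d. variables with bounded weights. So $S_j\equiv\sup_ne^{-an}\Lambda_n(f_j)$ is almost surely finite. Choose $s_j\ge1$ with $\mathbb P(S_j>s_j)\le2^{-j}$, and probabilities $\pi_j\propto2^{-j}/s_j$. By the Borel-Cantelli lemma, $\sum\pi_jS_j<\infty$ almost surely. Define
$$
\Pi\equiv\frac12\sum_j\pi_j\delta_{f_j}+\frac12\sum_m\frac{\Pi^{(m)}}{m(m+1)} .
$$

The term $m=n$ and the strong law give $D_n\ge e^{2an}$ for all large $n$. The first sum contributes $O(e^{an})$ to $D_n$. Every function charged by the second sum takes its values between $\mu$ and $\lambda$, so for any $B>0$ it satisfies
$$
\log\Lambda_n(\theta)\le\Big(1+\frac B\gamma\Big)L_n(\theta)+\frac{|\lambda-\mu|}\gamma\sum_{i\le n}Y_i\mathbf 1_{\{Y_i>B\}} .
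$$
Take $B$ large and then $\epsilon$ small. Almost surely, the right side is eventually at most $an$ throughout $\{L_n\le n\epsilon\}$. Hence $\Pi_n(L_n\le n\epsilon)=O(e^{-an})$ almost surely. This proves (c) and completes the proof of the theorem. ∎

The supermartingale also gives almost sure convergence.

**Corollary 2.5.** *Assume (S), with predictors that may depend on earlier responses, and let $\theta_0$ be bounded. Suppose that for each $\delta>0$ there is a set $B_\delta$ of positive prior probability on which $\theta_0\le\theta\le\theta_0+\delta$. Then for each $\epsilon>0$ there is $c>0$ such that, almost surely, for all large $n$,*
$$
\Pi_n\Big(\int|\theta-\theta_0|\,dQ_n>\epsilon\Big)\le e^{-cn}.
$$

*Proof.* Since $\omega_t(\mu)=O(t^{4/3})$ uniformly for bounded $\mu$, we can fix $t$ with $2C_0\omega_t(\mu_i)\le t\epsilon/4$ for all $i$. The supermartingale (6) is almost surely bounded, so $N_n=O(e^{nt\epsilon/4})$. With $\delta=t\epsilon/4$ we have $\Lambda_n\ge e^{-n\delta}$ on $B_\delta$. Thus $\Pi_n(L_n>n\epsilon)\le e^{-nt\epsilon}N_n/D_n=O(e^{-nt\epsilon/2})$. ∎

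**Remark 2.6.** A prior charging all uniform balls of $\Theta_\gamma$ satisfies this hypothesis at every $\theta_0\in\Theta_\gamma$: use the ball of radius $\delta/2$ about $\theta_0+\delta/2$. The same is true for $\gamma=0$. Corollary 2.5 therefore contains Theorem 2.1 of Pillai et al. (2007), with the sieve removed. We have not used their Lemma 2.2, whose type II bound cannot hold as stated, since its test statistic tends to zero under the alternative as well.

**Remark 2.7.** If $K_n(\Pi)\le n\epsilon_n^2$ and $\bar\mu\equiv\|\boldsymbol\mu\|_1/n$, taking $S=\{1,\dots,n\}$ in (3) gives
$$
\mathbb E\iint|\theta-\theta_0|\,dQ_n\,d\Pi_n\le C\big(\epsilon_n^2+\epsilon_n\sqrt{\bar\mu}+\sqrt{\epsilon_n\bar\mu}\big). \tag{8}
$$
If independent responses are taken at only $J$ distinct points, parts (a) and (b) apply to the $J$ totals, with the same posterior, loss and $K_n(\Pi)$. The last term in (8) then gains a factor $(J/n)^{1/4}$. For bounded $\bar\mu$ and $\epsilon_n\le1$, the classical rate $\epsilon_n$ is recovered when $J\le n\epsilon_n^2$.

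## 3 An Example

The priors in Theorem 2.1(b) depend on $n$. We now give a single prior on smooth functions that attains the rate $\sqrt{\epsilon_n}$ of (8) for all large $n$.

Take $\mathcal X=[0,1]$, $X_i=1/i$, $\theta_0\equiv1$ and independent $Y_i\sim\mathsf{Po}(1)$. Choose smooth $\phi_i:\mathcal X\to[0,1]$ with disjoint supports and $\phi_i(X_i)=1$. Fix $\beta\in(0,1)$ and $b\in(0,1/2]$, and put $\epsilon_m\equiv m^{(\beta-1)/2}$. Let $\Pi^{(m)}$ now be the law of
$$
1+b\sqrt{\epsilon_m}\Big(1-2\sum_{i\le m}\zeta_i\phi_i\Big),
$$
with independent Bernoulli$(1/2)$ variables $\zeta_i$. Writing $\delta_{1+\epsilon_m}$ for the point mass at a constant function, define
$$
\Pi\propto\sum_{m\ge1}\Big(e^{-m^\beta}\delta_{1+\epsilon_m}+e^{-m^\beta/24}\,\Pi^{(m)}\Big).
$$

**Lemma 3.1.** *If $b$ is small enough, then $K_n(\Pi)=O(n\epsilon_n^2)$ and $\mathbb E\int n^{-1}L_n\,d\Pi_n\asymp\sqrt{\epsilon_n}$.*

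*Proof.* The atom at $1+\epsilon_n$ gives $K_n(\Pi)\le\frac32n^\beta+O(1)$, and $n^\beta=n\epsilon_n^2$. The upper bound follows from (8).

For the lower bound we compare contributions to $D_n$, ignoring the normalizing constant of $\Pi$. We have $\mathbb E\Lambda_n(1+\epsilon_m)^{1/2}=\exp\{-n(\sqrt{1+\epsilon_m}-1)^2/2\}\le e^{-n\epsilon_m^2/12}$. The expected square root of the contribution of the constant functions is thus at most
$$
\sum_m\exp(-m^\beta/2-n\epsilon_m^2/12)\le Ce^{-n^\beta/12},
$$
as one sees by splitting the sum at $m=n$. With $A\equiv8^{1/\beta}$, the components $\Pi^{(m)}$ with $m>An$ have total weight at most $Ce^{-n^\beta/6}$. These two groups together contribute $O_{\mathbb P}(e^{-n^\beta/6})$.

By Lemma 2.4, $Z\equiv\int\Lambda_n\,d\Pi^{(n)}$ satisfies $-\mathbb E\log Z\le C_1b^4n^\beta$, and also $\mathbb E(\log Z)_+\le1$. For small $b$ and large $n$, Markov's inequality shows that $\Pi^{(n)}$ contributes at least $e^{-n^\beta/12}$ with probability at least $1/2$.

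So with probability at least $1/2-o(1)$, half the posterior mass or more lies on the components $\Pi^{(m)}$ with $m\le An$. On these, $L_n/n=b\sqrt{\epsilon_m}\ge c\sqrt{\epsilon_n}$. ∎

## 4 Discussion

For i.i.d. responses at distinct predictors, Corollary 2.5 and Theorem 2.1(c) give a dichotomy: the Poisson posterior is consistent under all priors of full support exactly when the responses are sub-Poisson. Any overdispersion, however slight, permits inconsistency. Binary responses satisfy (1), so the Poisson likelihood is safe for them in this sense, although the correct Bernoulli likelihood can give an inconsistent posterior (Diaconis & Freedman, 1993).

Pillai et al. (2007) regarded a positive lower bound on the mean as more than a technical condition. For absolute $L_1$ error no such bound is needed. For relative error, (3) shows exactly how small the means may be. If every $\mu_i$ equals $a_n\le1$ and $K\ge1$, concavity in $|S|$ gives
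$$
\frac{\rho(\boldsymbol\mu,K)}{na_n}=\frac K{na_n}+\Big(\frac K{na_n}\Big)^{1/2}+\Big\{1\wedge\Big(\frac K{na_n^2}\Big)^{1/4}\Big\}.
$$
With Poisson data at distinct predictors, the expected relative error therefore vanishes uniformly over priors with $K_n(\Pi)\le K$ if and only if $K=o(na_n^2)$. The relevant quantity is the expected number of responses exceeding one, rather than the expected total count.

Our upper bounds concern the empirical norm only. Their constants come from a compactness argument, and we have not computed them.

## Appendix

**Proof of Lemma 2.2.** Put $Z(y)\equiv\int R_\lambda(y)\,G(d\lambda)$ and $f(\lambda)\equiv1-\mathbb ER_\lambda(Y)\ge0$. Define $\delta\ge0$ by
$$
\delta^2\equiv2\big(1-\mathbb E\sqrt{Z(Y)}\big)=\int f\,dG+\mathbb E\big(\sqrt{Z(Y)}-1\big)^2. \tag{9}
$$
We must show that $V\le C\delta$. By (9), for any set $I$ and any $p>0$,
$$
\mathbb P(Y\in I)\ge p\ge\delta^2\quad\Longrightarrow\quad|Z(y)-1|\le3\delta/\sqrt p\ \text{ for some }y\in I\cap\mathbb Z_+. \tag{10}
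$$

*Means $\mu\le1/24$.* Here $V=\mu^{-1}\int(\mu-\lambda)_+^2\,dG\le\mu$. Write $p_j\equiv\mathbb P(Y=j)$. Taking $s=1+3/\mu$ in (1) gives $\mathbb E\binom Y3\le e^3\mu^3/27\le\mu^3$, and hence $\mathbb E\binom Y2\le p_2+3\mu^3$.

Suppose $p_2\le\mu^2/8$, so that $\mathbb E\binom Y2\le\mu^2/4$. For $w\in[0,1]$ we have $(1-w)^Y\le1-Yw+\binom Y2w^2$. With $x=\mu-\lambda\in[0,\mu]$ and $w=x/\mu$, this yields
$$
\mathbb ER_\lambda(Y)\le e^x(1-x+x^2/4)\le1-x^2/6 .
$$
By (9), $\delta^2\ge\mu V/6\ge V^2/6$.

Suppose instead $p_2>\mu^2/8$. Then $p_0\ge1-\mu$ and $p_1\ge\mathbb EY-\mathbb EY(Y-1)\ge\mu-\mu^2$ also exceed $\mu^2/8$. If $\delta^2>\mu^2/8$, then $V\le\mu\le3\delta$. Otherwise (10) gives $|Z(j)-1|\le9\delta/\mu$ for $j=0,1,2$, and
$$
\frac V\mu\le\int\Big(\frac\lambda\mu-1\Big)^2e^{\mu-\lambda}\,dG=Z(2)-2Z(1)+Z(0)\le\frac{36\,\delta}\mu .
$$

*Means $\mu>1/24$.* If no constant works, there are triples $(Y_k,\mu_k,G_k)$ with $V_k>k\delta_k$. In particular $\delta_k\to0$. Put $h_k\equiv\mu_k^{-1/2}<5$ and change variables to
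$$
z=h_k(y-\mu_k),\qquad v=h_k(\lambda-\mu_k)\ge-1/h_k,\qquad u=h_k^{-1}\log(1+h_kv).
$$
We regard $G_k$ and $f_k$ as defined on the $v$ scale, and $Z_k$ on the $z$ scale. Only values of $z$ corresponding to $y\in\mathbb Z_+$ are used. The likelihood ratio becomes
$$
r_k(v,z)=\exp\{uz-\psi_{h_k}(u)\},\qquad\psi_h(u)\equiv(e^{hu}-1-hu)/h^2,
$$
extended by continuity to $v=-1/h_k$. At $h=0$ read $u=v$ and $\psi_0(u)=u^2/2$.

By (1), $\xi_k\equiv h_k(Y_k-\mu_k)$ satisfies $\mathbb Ee^{u\xi_k}\le e^{\psi_{h_k}(u)}$ for all real $u$. Along a subsequence, $h_k\to h$ and $\xi_k\to\xi$ in law, with locally uniform convergence of moment generating functions. The limit has mean zero and variance $\sigma^2\le1$, and
$$
g(u)\equiv\psi_h(u)-\log\mathbb Ee^{u\xi}\ge0,\qquad g(0)=g'(0)=0 .
$$
Set $r_\infty(v,z)\equiv e^{uz-\psi_h(u)}$ and $f_\infty(v)\equiv1-e^{-g(u)}$, with $u$ computed from $h$. If $h>0$, extend both by continuity to $v=-1/h$. We use four facts, in which $z$ ranges over a fixed bounded set.

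(i) The functions $r_k$ are bounded and tend to zero as $|v|\to\infty$, uniformly in $k$ and $z$. Indeed, by (2),
$$
\log r_k=\mathrm{kl}(y,\mu_k)-\mathrm{kl}(y,\lambda)\le z^2-(\sqrt y-\sqrt\lambda)^2,
$$
while $|\sqrt y-\sqrt{\mu_k}|\le|z|$ and $\sqrt\lambda-\sqrt{\mu_k}=v/(1+\sqrt{1+h_kv})$.

(ii) For $|v|\le1/10$ we have $|u|\asymp|v|$ and $r_k(v,z)=1+vz+O(v^2)$, uniformly in $k$ and $z$.

(iii) If $v_k\to v$ and $z_k\to z$, then $r_k(v_k,z_k)\to r_\infty(v,z)$ and $f_k(v_k)\to f_\infty(v)$. This includes the endpoint $v=-1/h$ when $h>0$. In that case the integers $y$ are eventually constant, and the generating functions of the $Y_k$ converge locally uniformly on $[0,\infty)$.

(iv) All derivatives of $f_k$ converge uniformly to those of $f_\infty$ on $|v|\le1/10$. This is Vitali's theorem, since the $f_k$ are holomorphic and uniformly bounded on the disc $|v|<1/6$. Also $f_k(0)=f_k'(0)=0$.

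We show in three cases that
$$
\int(v^2\wedge1)\,dG_k=O(\delta_k), \tag{11}
$$
which contradicts $V_k>k\delta_k$. Constants may now depend on the sequence, and $k$ is taken large.

*Case 1: the support of $\xi$ has at least three points.* By (10) there are $z_1<z_2<z_3$, depending on $k$ but bounded and with gaps bounded below, such that $Z_k(z_j)=1+O(\delta_k)$. Write $z_2=az_1+(1-a)z_3$ and
$$
T(v)\equiv ar_k(v,z_1)+(1-a)r_k(v,z_3)-r_k(v,z_2).
$$
Then $\int T\,dG_k=O(\delta_k)$. For finite $u$ we have $T=r_k(v,z_2)\{\varphi(u)-1\}$, where
$$
\varphi(u)\equiv ae^{u(z_1-z_2)}+(1-a)e^{u(z_3-z_2)}\ge1+c(u^2\wedge1).
$$
Thus $T\ge cv^2$ for $|v|\le1/10$. For $|v|>1/10$,
$$
T=(1-1/\varphi)\{ar_k(v,z_1)+(1-a)r_k(v,z_3)\}\ge c\{r_k(v,z_1)+r_k(v,z_3)\},
$$
and the inequality extends to the endpoint by continuity. It follows that
$$
\int_{|v|\le1/10}v^2\,dG_k+\int_{|v|>1/10}\{r_k(v,z_1)+r_k(v,z_3)\}\,dG_k=O(\delta_k).
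$$
Put $b\equiv\int_{|v|\le1/10}v\,dG_k$ and $p\equiv G_k(|v|>1/10)$. Expanding $Z_k(z_j)-1$ by (ii) gives $z_jb-p=O(\delta_k)$ for $j=1,3$. Hence $p=O(\delta_k)$, and (11) follows.

The remaining cases use the following observation.

*Claim. If $\xi$ takes at most two values, then $f_\infty>0$ on at least one of the half-lines $\{v>0\}$ and $\{v<0\}$, within its domain. If moreover $\sigma=1$, then $f_\infty>0$ on both, and $f_\infty^{(4)}(0)=2$.*

If $\xi=0$, then $g=\psi_h$ and the claim is clear. Otherwise let $w$ be the distance between the two values, and let $s(u)$ be the second derivative of $\log\mathbb Ee^{u\xi}$. Then $s=w^2\pi(1-\pi)$, where $\pi$ is the logistic function of $wu$ plus a constant. The function $\chi(u)\equiv\log s(u)-hu$ satisfies
$$
\chi''=-2s<0,\qquad\chi(0)=\log\sigma^2\le0,\qquad g''=e^{hu}(1-e^{\chi}).
$$
By strict concavity, $\chi<0$ on at least one open half-line. There $g$ is positive and increasing in $|u|$, so $f_\infty>0$, including at the endpoint if there is one. If $\sigma=1$, then $g''(0)=0$, and $g\ge0$ forces $0=g'''(0)=-\chi'(0)$. So $\chi<0$ on both half-lines, and $g^{(4)}(0)=-\chi''(0)=2$. Since $u=v+O(v^2)$, we get $f_\infty(v)=v^4/12+O(|v|^5)$, which proves the claim.

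For any atom $z$ of $\xi$, applying (10) to slowly shrinking neighborhoods gives points $z_k\to z$ with $Z_k(z_k)=1+O(\delta_k)$. When there are at most two atoms, (i) lets us fix $B>1$ with $r_k(v,z_k)\le1/2$ for $|v|>B$ at all these points.

*Case 2: $\xi$ takes at most two values and $\sigma<1$.* Let $H$ be a half-line given by the claim. Since $f_\infty''(0)=1-\sigma^2>0$, (iii) and (iv) provide $\varepsilon\in(0,1/10]$ such that $f_k(v)\ge cv^2$ on
$$
E\equiv\{|v|\le\varepsilon\}\cup\big(H\cap\{|v|\le B\}\big).
$$
By (9), $\int_Ev^2\,dG_k=O(\delta_k^2)$.

As $\mathbb E\xi=0$, there is an atom $z$ with $vz\le0$ for all $v\notin H$. For such $v\neq0$ we have $r_\infty(v,z)\le e^{-\psi_h(u)}<1$. By (iii), compactness and the choice of $B$, it follows that $r_k(v,z_k)\le1-c$ off $E$. On $E$, (i) and (ii) give $|r_k(v,z_k)-1|\le C|v|$. Therefore
$$
c\,G_k(E^c)\le1-Z_k(z_k)+C\int_E|v|\,dG_k=O(\delta_k),
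$$
and (11) holds.

*Case 3: $\xi$ takes two values $z^-<0<z^+$ and $\sigma=1$.* For each small $\varepsilon$, the claim and (iv) give $f_k^{(4)}\ge1$ on $[-\varepsilon,\varepsilon]$ for large $k$. On this interval the nonnegative function
$$
f_k(v)/v^2=\int_0^1(1-x)f_k''(xv)\,dx
$$
has second derivative at least $1/12$. If $v_k^*$ minimizes it over the interval, then $f_k(v)\ge v^2(v-v_k^*)^2/24$ there. Put
$$
W\equiv\int_{|v|\le\varepsilon}v^2\,dG_k,\qquad b\equiv\int_{|v|\le\varepsilon}v\,dG_k,\qquad p\equiv G_k(|v|>B).
$$
By (9) and the Cauchy-Schwarz inequality,
$$
W=\int_{|v|\le\varepsilon}v(v-v_k^*)\,dG_k+v_k^*b\le5\delta_k+\varepsilon|b|. \tag{12}
$$
The claim, (iii) and (9) give $G_k(\varepsilon<|v|\le B)\le C_\varepsilon\delta_k^2$. Expanding $Z_k(z_k^\pm)-1$ by (i) and (ii) now yields
$$
|z_k^\pm b-a_k^\pm p|\le CW+C_\varepsilon\delta_k
$$
for some $a_k^\pm\in[1/2,1]$, with $C$ independent of $\varepsilon$. Since $z^-<0<z^+$, this linear system in $(b,p)$ has determinant bounded away from zero. Hence $|b|+p\le C'W+C'_\varepsilon\delta_k$, with $C'$ independent of $\varepsilon$. Taking $\varepsilon\le1/(2C')$ in (12) gives $W=O(\delta_k)$, and then $p=O(\delta_k)$. So (11) holds in every case. ∎

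**Proof of Lemma 2.3.** If $\mu=0$, the integrand is at most one. Let $\mu>0$. We first show that, for every $t>0$,
$$
F(t)\equiv\mathbb E\Big(\int e^{t(\mu-\lambda)_+}R_\lambda(Y)\,dG\Big)^{1/2}\le e^{C\omega_t(\mu)}. \tag{13}
$$
Clearly $F(t)\le e^{t\mu/2}$. With $\tau\equiv t\sqrt\mu$, it therefore suffices to prove $F(t)\le\exp\{C(\tau^2+\tau^{4/3})\}$.

Put $x\equiv(\mu-\lambda)_+/\sqrt\mu\le2|\sqrt\mu-\sqrt\lambda|$. By (2), $x^2\le8\{\mathrm{kl}(y,\mu)+\mathrm{kl}(y,\lambda)\}$. Also $\log R_\lambda(y)\le\mathrm{kl}(y,\mu)-\frac12\mathrm{kl}(y,\lambda)$ and $\tau x\le8\tau^2+x^2/32$. Together these give
$$
\tau x+\log R_\lambda(y)\le\tfrac32\,\mathrm{kl}(y,\mu)+8\tau^2-x^2/32 .
$$
Chernoff's bound and (1) give $\mathbb P\{\mathrm{kl}(Y,\mu)>s\}\le2e^{-s}$, so $\mathbb E\exp\{\frac34\mathrm{kl}(Y,\mu)\}\le7$. Hence for every $B\ge0$,
$$
\mathbb E\Big(\int_{x\ge B}e^{\tau x}R_\lambda(Y)\,dG\Big)^{1/2}\le7\exp(4\tau^2-B^2/64). \tag{14}
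$$
For $\tau\ge1$, the choice $B=0$ gives $F(t)\le e^{6\tau^2}$.

For $\tau<1$, take $B=\tau^{-1/3}$, so that (14) is at most $C\tau^{4/3}$. Let $m\equiv\int_{x<B}e^{\tau x}\,dG$. We may assume $m>0$, and we set $G'\equiv m^{-1}e^{\tau x}\mathbf 1_{\{x<B\}}G$. Let $V$ be the quantity of Lemma 2.2 for $G'$. Since $m\int e^{-\tau x}dG'\le1$, Jensen's inequality gives
$$
\log m\le\tau\int x\,dG'\le\tau(\sqrt V+BV).
$$
By Lemma 2.2 and Young's inequality,
$$
\mathbb E\Big(\int_{x<B}e^{\tau x}R_\lambda(Y)\,dG\Big)^{1/2}\le\exp\big(\tfrac12\tau\sqrt V+\tfrac12\tau^{2/3}V-cV^2\big)\le e^{C\tau^{4/3}}.
$$
Adding (14) proves (13).

Next, for $0<s\le1/2$,
$$
e^{s(\lambda-\mu)}R_\lambda(y)=(1-s)^{-y}e^{-s\mu}R_{(1-s)\lambda}(y).
$$
The Cauchy-Schwarz inequality and (1) then give
$$
\mathbb E\Big(\int e^{s(\lambda-\mu)}R_\lambda(Y)\,dG\Big)^{1/2}\le\big(e^{-s\mu}\,\mathbb E(1-s)^{-Y}\big)^{1/2}\le e^{\mu s^2}.
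$$
Finally, $|\lambda-\mu|=(\lambda-\mu)+2(\mu-\lambda)_+$. Apply the Cauchy-Schwarz inequality first to $G$ and then to the law of $Y$, and take $s=2t$. The expectation in the lemma is at most $\{e^{4\mu t^2}F(4t)\}^{1/2}$. Since $\omega_{4t}\le16\,\omega_t$, the result follows from (13). ∎

**Proof of Lemma 2.4.** Put $x\equiv r^2/\mu$. If $x\ge1$, convexity and (2) bound the divergence by $r^2/(\mu-r)\le2x\le2x^2$.

Let $x<1$, $Y\sim\mathsf{Po}(\mu)$ and $Z\equiv\frac12\{R_{\mu-r}(Y)+R_{\mu+r}(Y)\}$. Comparing arithmetic and geometric means gives $Z\ge a^{-Y}$, where $a\equiv(1-r^2/\mu^2)^{-1/2}\le1+r^2/\mu^2$. Since $\mathbb EZ=1$, the divergence satisfies
$$
-\mathbb E\log Z\le\mathbb E(1/Z)-1=\mathbb E\frac{(Z-1)^2}Z\le\mathbb E(Z-1)^2a^Y .
$$
Put $b\equiv(a-1)r$ and $q\equiv ax$. The Poisson generating function gives
$$
\mathbb E\big[R_{\mu+ir}(Y)R_{\mu+jr}(Y)a^Y\big]=\exp\{(a-1)\mu+b(i+j)+qij\},\qquad i,j\in\{-1,0,1\}.
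$$
Therefore
$$
\mathbb E(Z-1)^2a^Y=e^{(a-1)\mu}\big\{\cosh q-1+\tfrac12e^q(\cosh2b-1)-2(\cosh b-1)\big\}.
$$
This is at most $Cx^2$, because $(a-1)\mu\le x$, $b\le x/2$ and $q\le2x$. ∎
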